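# Exact Breakdown Thresholds for Robust Multi-target Regression via $\ell_p$ Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sums of $\ell_p$ norms of residuals are used in place of the squared error to protect multi-target regression from outliers. We ask how many outliers such a loss tolerates. For $2<p<\infty$ we determine the answer exactly, for $n$ Gaussian samples with $d\gg1$ features and $1\ll N\ll n$ targets. It is governed by the load $\kappa=dN^{1-2/p}/(m_p^2n)$, where $m_p$ is the $L_p$ norm of a standard Gaussian. A fraction $\epsilon$ of outliers that are independent of the features is tolerated if $\kappa\epsilon<(1-\epsilon)^2$. Past this curve, one wrong target per outlier breaks the estimator. We also find the exact thresholds for two stronger adversaries, and all three thresholds for $N>n$. Against the strongest adversary, the tolerated fraction equals the scalar value $0.239\ldots$ up to a positive critical load and then decays to zero.

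## 1 Introduction

Robust multi-target regression fits labels $y_i\in\mathbb R^N$ to features $x_i\in\mathbb R^d$ by minimizing a sum of unsquared norms. For a linear model the problem is

$$\min_{\Theta\in\mathbb R^{N\times d}}\; L(\Theta)\triangleq\frac1n\sum_{i=1}^n\|y_i-\Theta x_i\|_p. \tag{1}$$

Moharrer, Kamran, Yeh and Ioannidis [1] developed a model-based method that minimizes such objectives for every $p\ge1$. Their motivation is the robustness of $\ell_p$ norms to outliers, which they test for $p\in\{1,1.5,2\}$. Once every $p$ is available, a statistical question arises: *how many outliers does the $\ell_p$ loss tolerate, and how does this depend on $p$ and on the number of targets?*

With one target, Problem (1) is least absolute deviations. For Gaussian features and $n\gg d$, it tolerates any adversarial fraction of corrupted labels below $\epsilon_0=0.239\ldots$ [2]. An averaging argument extends this to all $N$ when $p\le2$. For $p>2$ that argument is unavailable. A covering argument does not reach the transition either, since the transition occurs when $\Theta$ has far more entries than there are samples.

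We answer the question for $2<p<\infty$. Our contributions are these.

- We describe the possible empirical distributions of the residual norms $\|Bx_i\|_p$, simultaneously for all matrices $B$. Each norm splits into a bulk, which behaves as on fresh data, and a spike, which obeys a sharp budget.
- We derive the exact breakdown threshold in three outlier models. Two thresholds are in closed form, and the third is a variational problem in one Gaussian variable. The critical sample size is an explicit multiple of $dN^{1-2/p}$ for $N\ll n$, and of $d^{p/2}$ for $N>n$.
- We show that the adversarial breakdown fraction is exactly $\epsilon_0$ on a whole interval of loads. At high load, outliers that ignore the features are asymptotically as harmful as the worst ones.

Sec. 2 discusses earlier work and Sec. 3 defines the outlier models. Sec. 4 describes the residual norms, Sec. 5 gives the thresholds, and Sec. 6 concludes. Proofs are in the appendices.

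## 2 Related Work

**Scalar thresholds.** Dwork, McSherry and Talwar [2] found the constant $\epsilon_0$. Wang, Xu and Tang [3] also treated outliers with fixed positions and signs, and Karmalkar and Price [4] treated sparse parameters and dense noise. In [3,4], "$\ell_p$" denotes a quasi-norm across samples with $p\le1$, whereas our norm acts across targets. Mizera and Müller [5] characterize breakdown for fixed designs. Our three models parallel the weak, sectional and strong thresholds of Donoho [6].

**Several targets.** Bako [7] gives deterministic recovery conditions for sums of general norms. Foucart and Gribonval [8] and Lai and Liu [9] show that, for the Euclidean norm, the vector null space condition is equivalent to the scalar one. We know of no exact threshold for $p>2$ with a growing number of targets.

**Empirical moments.** The scale $d^{p/2}$, and the separation of large inner products from small ones, are familiar from the uniform approximation of $p$-th moments [10,11]. We need the sharp constant, and we need to know how large inner products of different rows combine in one sample. We borrow three further ideas: uniform laws over convex hulls [12], conditioning on a subspace chosen through the Poincaré inequality [13], and the S-inequality of Latała and Oleszkiewicz [14].

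## 3 Multi-target Regression and Outlier Models

**Notations.** Unless stated otherwise, $p\in(2,\infty)$ is fixed and $q=p/(p-1)$. The variable $g$ is standard Gaussian and $m_p=(\mathbb E|g|^p)^{1/p}$. For $u,v\ge0$ we write
$$u\oplus v=(u^p+v^p)^{1/p}.$$
This is convex and 1-Lipschitz in each argument, and $(u\oplus v)-u$ is nonincreasing in $u$. For a matrix $B$ with rows $b_j$, let $\|B\|_{2,p}=(\sum_j\|b_j\|_2^p)^{1/p}$. We call $B$ *normalized* if $\|B\|_{2,p}=1$. We write $P_H$ for the orthogonal projection onto $H$, $W_1$ for the 1-Wasserstein distance, and "w.h.p." for "with probability tending to one".

**Data.** The features $x_i\sim\mathcal N(0,I_d)$ are independent and form the rows of $X$. Any nonsingular covariance reduces to this case by a change of variables. The labels are $y_i=\Theta^*x_i+o_i$, where $o_i=0$ outside an outlier set $S$. For $\epsilon\in(0,1)$ we consider three models.

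*Oblivious (obl).* Each index lies in $S$ independently with probability $\epsilon$. The set $S$ and the vectors $o_i$ are jointly independent of $X$.

*Random positions (rnd).* The set $S$ is drawn in the same way, as in the experiments of [1]. The vectors $o_i$ may depend on $X$.

*Adversarial (adv).* Both $S$ and the $o_i$ may depend on $X$, subject to $|S|\le\epsilon n$.

**Recovery conditions.** Let $\Delta(B)=L(\Theta^*+B)-L(\Theta^*)$. Put $s_i=1$ on $S$ and $s_i=-1$ elsewhere. The triangle inequality gives

$$\Delta(B)\ge-\frac1n\sum_i s_i\|Bx_i\|_p, \tag{2}$$

with equality if $o_i=Bx_i$ on $S$. Let $v_i$ be the gradient of $\|\cdot\|_p$ at $o_i$, with $v_i=0$ if $o_i=0$, so that $\|v_i\|_q\le1$. Convexity gives

$$\Delta(B)\ge\frac1n\sum_{i\notin S}\|Bx_i\|_p-\frac1n\sum_{i\in S}\langle v_i,Bx_i\rangle. \tag{3}$$

If $o_i\neq0$ on $S$, the right side of (3) is the directional derivative of $L$ at $\Theta^*$ along $B$.

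**The case $p\le2$.** Here $\|z\|_p$ is a constant multiple of $\mathbb E|\langle\xi,z\rangle|$, where $\xi$ is $p$-stable for $p>1$ and a random coordinate vector for $p=1$. Averaging over $b=B^\top\xi$, in the spirit of [8,9], shows that the right side of (2) is positive for all $B\ne0$ exactly when this holds for one target. So for $n/d\to\infty$ the scalar thresholds, $\epsilon_0$ (adv) and $1/2$ (rnd), hold for every $N$.

**Scaling.** We let $d,N\to\infty$ in one of two regimes, labelled by an exponent $r$:

- *few targets:* $N/n\to0$, and $r=2$;
- *many targets:* $N>n$, and $r=p$.

In both, we assume that the *load* converges:

$$\kappa_n\triangleq\frac{d^{r/2}N^{1-r/p}}{m_p^r\,n}\longrightarrow\kappa\in(0,\infty). \tag{4}$$

This implies $n/d\to\infty$. Under (4), the first regime means $N=o(d^{p/2})$, so it includes every $N\le d$.

## 4 Residual Norms via Bulk and Spikes

A row of $B$ can be tilted towards a group of samples, which gives each of them one large coordinate, a *spike*. The same row adds a little to the norm of every other sample. Over many rows, these additions average out to a common *floor* $\sigma$. Our first result bounds the spikes in terms of the floor and restricts the shape of the remaining *bulk*.

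**Proposition 1.** *Fix $\delta\in(0,1/2)$. There are constants $k=k(p,\delta)$ and $C=C(p,\kappa)$ for which the following holds w.h.p. Every normalized $B$ admits a subspace $H\subseteq\mathbb R^d$ of dimension at most $k$, a function $\psi\ge0$ on $(0,\infty)$, and numbers $Y_i,a_i,\rho_i\ge0$ such that, with*
$$\sigma=m_p\|BP_{H^\perp}\|_{2,p},\qquad Z=\sigma\oplus\psi(|g|),$$

*(i) $\psi(t)$ is nondecreasing, $\psi(t)/t$ is nonincreasing, and $\sqrt{2/\pi}\le\mathbb EZ\le m_p$;*

*(ii) $Y_i\le\|Bx_i\|_p\le(Y_i\oplus a_i)+\rho_i$ for all $i$, and $\frac1n\sum_i\rho_i\le C\delta$;*

*(iii) $\frac1n\sum_ia_i^r\le\kappa\sigma^r$;*

*(iv) the empirical law of the $Y_i$ is within $3\delta$ of the law of $Z$ in $W_1$. In the models obl and rnd, this also holds for the empirical laws over $S$ and over its complement.*

We prove this in Appendix A. The most spread-out functions allowed by (i) are the linear ones, $\psi(t)=ct$. For these, the budget (iii) can be spent in full and in any bounded pattern.

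To state this, let $g_i$ be the first coordinate of $x_i$, and let $x_i'$ be $x_i$ with that coordinate set to zero. Let $J=\min(N-1,n)$, and let $j(i)\in\{1,\dots,J\}$ be congruent to $i$ modulo $J$.

**Proposition 2.** *Let $c\ge0$, and let $a\ge0$ be a bounded random variable with $\mathbb Ea^r=\kappa$. Suppose the pairs $(g_i,a_i)$ are i.i.d. copies of $(g,a)$, independent of all $x_l'$. Let $B$ have rows*
$$b_j=\frac1d\sum_{l:\,j(l)=j}a_lx_l'\quad(j\le J),\qquad b_N=ce_1,$$
*and all other rows zero. Then, uniformly in $i$,*
$$\mathbb E\big|(Bx_i)_{j(i)}-a_i\big|\to0,\qquad \mathbb E\big|\,\|Bx_i\|_p-(1\oplus c|g_i|\oplus a_i)\big|\to0 .$$

The proof is in Appendix B.

## 5 Breakdown Thresholds

### 5.1 Main Result

Let $\tau$ satisfy $\mathbb P(|g|>\tau)=\epsilon$, and let $T=\{|g|>\tau\}$. Put $s=1$ on $T$ and $s=-1$ elsewhere. Then $\mathbb E[s|g|]=\sqrt{2/\pi}\,(2e^{-\tau^2/2}-1)$. This vanishes at $\tau_0=\sqrt{2\ln2}$, which defines $\epsilon_0=\mathbb P(|g|>\tau_0)=0.2390\ldots$

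The three critical loads are

$$K_{\rm obl}(\epsilon)=\frac{(1-\epsilon)^r}{\epsilon^{r-1}}, \tag{5a}$$

$$K_{\rm rnd}(\epsilon)=(1-2\epsilon)\min_{z\ge(1-\epsilon)/\epsilon}\frac{(z^p-1)^{r/p}}{z-1}\quad\text{for }\epsilon<\tfrac12,\ \text{ and }0\text{ otherwise}, \tag{5b}$$

$$K_{\rm adv}(\epsilon)=\inf\Big\{\mathbb Ea^r:\ \mathbb E\big[s\,(1\oplus c|g|\oplus a)\big]\ge0\Big\}. \tag{5c}$$

The infimum is over constants $c\ge0$ and random variables $a\ge0$ in $L_r$, jointly distributed with $g$.

**Theorem 1.** *Assume (4) in either regime. Fix an outlier model, with critical load $K$, and fix $\epsilon\in(0,1)$.*

*(a) Suppose $\kappa<K(\epsilon)$, and $\epsilon\ne\epsilon_0$ if the model is adv. There is $\eta=\eta(p,\kappa,\epsilon)>0$ such that, for any outliers allowed by the model, w.h.p.*
$$L(\Theta)-L(\Theta^*)\ge\eta\,\|\Theta-\Theta^*\|_{2,p}\quad\text{for all }\Theta .$$

*(b) Suppose $\kappa>K(\epsilon)$. There are outliers allowed by the model for which, w.h.p., $\Theta^*$ does not minimize $L$. In the oblivious model, $o_i=e_{j(i)}$ for $i\in S$ suffices.*

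Appendix C contains the proof. We note three consequences.

First, the failure in (b) is a true breakdown. Multiplying the outliers by $t$ multiplies the distance from $\Theta^*$ to the set of minimizers by $t$.

Second, the thresholds persist under dense noise. Adding arbitrary vectors $w_i$ to the labels changes $L$ by at most $\bar w=\frac1n\sum_i\|w_i\|_p$. In case (a), every minimizer is therefore within $2\bar w/\eta$ of $\Theta^*$, however large the outliers are. In case (b), the minimizers still diverge as $t\to\infty$.

Third, the failure is caused by the choice of loss. For $\epsilon<\epsilon_0$, every $p\le2$ recovers $\Theta^*$ exactly from the data that break $p>2$.

### 5.2 Shape of the Thresholds

**Proposition 3.**

*(i) $K_{\rm adv}\le K_{\rm rnd}\le K_{\rm obl}$, and all three are asymptotic to $\epsilon^{1-r}$ as $\epsilon\to0$.*

*(ii) For $r=2$, let $z_p$ be the unique root of $z^p-2z^{p-1}+1$ in $(1,\infty)$. Then*
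$$K_{\rm rnd}(\epsilon)=\begin{cases}\big((1-\epsilon)^p-\epsilon^p\big)^{2/p}/\epsilon,&\epsilon\le1/(1+z_p),\\[2pt](1-2\epsilon)\,(z_p^p-1)^{2/p}/(z_p-1),&1/(1+z_p)\le\epsilon\le1/2.\end{cases}$$
*For $r=p$ and $\epsilon\le1/2$, $K_{\rm rnd}(\epsilon)=((1-\epsilon)^p-\epsilon^p)/\epsilon^{p-1}$.*

*(iii) $K_{\rm adv}$ is nonincreasing and vanishes for $\epsilon>\epsilon_0$, but $\kappa_0\triangleq K_{\rm adv}(\epsilon_0)\ge0.44^{r/2}$.*

We prove this in Appendix D.

The jump in (iii) produces a plateau. For every $\kappa<\kappa_0$, the adversarial breakdown fraction is exactly $\epsilon_0$, even though spikes can already change the residual norms by a constant factor. For $\kappa>\kappa_0$ it is strictly smaller, because the attack in Appendix C uses a fraction of outliers strictly below the allowed one. With few targets, $0.44\le\kappa_0\le2.43$ for every $p$. In that regime, (i) shows that the breakdown fraction is asymptotic to $1/\kappa$ as $\kappa\to\infty$, in all three models.

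As an example, take $p=4$ and few targets. At $\epsilon=0.3$, the largest rate used in [1], the critical sample size is about $0.353\,d\sqrt N$ for oblivious outliers and $0.360\,d\sqrt N$ for random positions. At $\epsilon=0.45$ the two constants are about $0.86$ and $1.50$.

## 6 Conclusion

For $p>2$, the robustness of the $\ell_p$ loss deteriorates with the number of targets, and we have located the transition exactly for three kinds of outliers. Our results concern linear models with Gaussian features. Part (a) of Theorem 1 does not use the relation between $N$ and $n$, but we have not matched it when $N/n$ tends to a constant in $(0,1)$. That window, the case $p=\infty$, and the nonlinear models of [1] remain open.

## A Proof of Proposition 1

Write the rows of a normalized $B$ as $b_j=t_j\hat b_j$, where $\|\hat b_j\|_2=1$, $t_j\ge0$ and $\sum_jt_j^p=1$. Let $x\sim\mathcal N(0,I_d)$ be a fresh sample. We use three lemmas, which are proved in Appendix E.

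**Lemma 1.** *There is $k=k(p,\delta)$ such that every normalized $B$ admits $H$ and $\psi$ satisfying $\dim H\le k$, property (i), and $W_1(\|Bx\|_p,Z)\le\delta$.*

**Lemma 2.** *Let $M_0$ satisfy $\mathbb E(|g|-M_0)_+^p\le\delta^p/2$. W.h.p., every unit vector $u\in\mathbb R^d$ has a decomposition $Xu=f^0+f^1+f^2$ with*
$$\|f^0\|_\infty\le M_0,\qquad\|f^1\|_p\le\delta n^{1/p},\qquad\|f^2\|_2\le(1+\delta)\sqrt d .$$

**Lemma 3.** *Fix $M>0$ and let $Y_B(x)=\big(\sum_jt_j^p\min(|\langle\hat b_j,x\rangle|,M)^p\big)^{1/p}$. If $n/d\to\infty$, then the $W_1$ distance between the empirical law of $Y_B(x_1),\dots,Y_B(x_n)$ and the law of $Y_B(x)$ tends to zero in probability, uniformly over normalized $B$ with any number of rows.*

Take $k,H,\psi$ from Lemma 1 and $M_0$ from Lemma 2. Set $M_1=k/\delta$, $M=(M_0+M_1)/\delta$ and $Y_i=Y_B(x_i)$. Clearly $Y_i\le\|Bx_i\|_p$.

**The bulk.** By the triangle and Jensen inequalities,
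$$\mathbb E\big[\|Bx\|_p-Y_B(x)\big]\le\big(\mathbb E(|g|-M)_+^p\big)^{1/p}\le\delta.$$
Together with Lemmas 1 and 3, this gives (iv). For $S$ and its complement, apply Lemma 3 conditionally on $S$.

**The spikes.** Write $P_{H^\perp}b_j=\sigma_ju_j$ with $\|u_j\|_2=1$. Then $0\le\sigma_j\le t_j$ and $\sum_j\sigma_j^p=(\sigma/m_p)^p$. Decompose each $Xu_j$ by Lemma 2, and denote the entries by $f^0_{ij},f^1_{ij},f^2_{ij}$. With $\zeta_i=(\|P_Hx_i\|_2-M_1)_+$, we have
$$|\langle b_j,x_i\rangle|\le\delta Mt_j+t_j\zeta_i+\sigma_j|f^1_{ij}|+\sigma_j|f^2_{ij}|.$$

Let $R_i$ be the $\ell_p$ norm of those coordinates of $Bx_i$ with $|\langle b_j,x_i\rangle|>Mt_j$. On these coordinates, the first term on the right is at most $\delta|\langle b_j,x_i\rangle|$. Hence
$$\|Bx_i\|_p\le Y_i\oplus R_i,\qquad(1-\delta)R_i\le\zeta_i+U_i+V_i,$$
where $U_i=\|(\sigma_jf^1_{ij})_j\|_p$ and $V_i=\|(\sigma_jf^2_{ij})_j\|_p$.

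W.h.p. $\|X\|_{\rm op}\le2\sqrt n$. Since $(t-M_1)_+\le t^2/(4M_1)$, we get
$$\frac1n\sum_i\zeta_i\le\frac{k\|X\|_{\rm op}^2}{4M_1n}\le\delta .$$
Next,
$$\frac1n\sum_iU_i\le\Big(\frac1n\sum_{i,j}\sigma_j^p|f^1_{ij}|^p\Big)^{1/p}\le\delta .$$
Finally, $2\le r\le p$, so monotonicity of norms and Hölder's inequality give
$$\frac1n\sum_iV_i^r\le\frac1n\sum_j\sigma_j^r\sum_i|f^2_{ij}|^r\le(1+\delta)^r\frac{d^{r/2}}n\sum_j\sigma_j^r\le(1+\delta)^r\kappa_n\sigma^r .$$

Thus $a_i=V_i/(1+2\delta)$ satisfies (iii) for large $n$. Set $\rho_i=(\zeta_i+U_i+3\delta a_i)/(1-\delta)$. Then $R_i\le a_i+\rho_i$, and $\frac1n\sum_i\rho_i\le(4+6\kappa^{1/r}m_p)\delta$ because $\sigma\le m_p$. This proves (ii). ∎

## B Proof of Proposition 2

Let $\beta_j^2=\frac1d\sum_{l:j(l)=j}a_l^2$. We claim that the variables $J\beta_j^p$ are uniformly bounded and that $\mathbb E[J\beta_j^p]\to m_p^{-p}$ uniformly in $j$.

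With many targets, $J=n$ and $J\beta_j^p=a_j^p/(m_p^p\kappa_n)$, so the claim is immediate. With few targets, each group $\{l:j(l)=j\}$ has size $(1+o(1))n/N\to\infty$. If $\bar a_j^2$ is the mean of $a_l^2$ over the group, then
$$J\beta_j^p=(1+o(1))\big(\bar a_j^2/(m_p^2\kappa_n)\big)^{p/2},$$
and the claim follows from the law of large numbers.

Fix $i$, and condition on $x_i$ and all the $a_l$. The coordinates $(Bx_i)_j$ with $j\le J$ and $j\ne j(i)$ involve disjoint groups of samples. They are therefore independent centered Gaussians with variances $\beta_j^2\|x_i'\|_2^2/d$. Their $\ell_p$ norm has the law of
$$\frac{\|x_i'\|_2}{\sqrt d}\Big(\sum_{j\ne j(i)}\beta_j^p|\gamma_j|^p\Big)^{1/p},$$
where the $\gamma_j$ are fresh standard Gaussians. By the claim, the sum has mean $1+o(1)$ and variance $O(1/J)$. The two factors are independent and each tends to $1$ in $L_1$, so their product does too.

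Coordinate $j(i)$ equals $a_i\|x_i'\|_2^2/d$ plus a term with second moment $O(J^{-2/p})$. This proves the first limit. Coordinate $N$ equals $cg_i$. Combining the three blocks proves the second limit. ∎

## C Proof of Theorem 1

### C.1 Part (a)

The right sides of (2) and (3) are positively homogeneous in $B$, so it suffices to bound them from below for normalized $B$. We apply Proposition 1. In each model we obtain, w.h.p. and uniformly in $B$, a lower bound $\eta_0-C\delta-o(1)$, where $\eta_0>0$ and $C$ do not depend on $\delta$. A small $\delta$ then completes the proof. We use $\sigma\le\mathbb EZ$ and $\sqrt{2/\pi}\le\mathbb EZ\le m_p$ throughout.

**Oblivious outliers.** Condition on $S$ and the $v_i$. By (ii) and (iv), the first term of (3) is at least $(1-\epsilon)\mathbb EZ-3\delta-o(1)$. In the second term, split $B=BP_H+BP_{H^\perp}$.

For unit $h$ we have $\|Bh\|_p\le1$. Expanding $P_H$ in an orthonormal basis gives
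$$\sum_i\langle v_i,BP_Hx_i\rangle\le k\,\Xi,\qquad\Xi=\sup_{\|w\|_p\le1,\ \|h\|_2\le1}\sum_i\langle v_i,w\rangle\langle x_i,h\rangle .$$
Chevet's inequality [15] states that, for bounded $A\subset\mathbb R^n$ and a standard Gaussian vector $\gamma\in\mathbb R^n$,
$$\mathbb E\sup_{z\in A}\|X^\top z\|_2\lesssim\sqrt d\,\sup_{z\in A}\|z\|_2+\mathbb E\sup_{z\in A}\langle\gamma,z\rangle.$$
Since $q<2$, we have $\mathbb E\|\sum_i\gamma_iv_i\|_q^q\le\sum_{i,j}|v_{ij}|^q\le n$. Hence $\mathbb E\,\Xi\lesssim\sqrt{dn}+n^{1/q}=o(n)$.

For the other part, Hölder's inequality gives
$$\sum_i\langle v_i,BP_{H^\perp}x_i\rangle\le\frac{\sigma}{m_p}\,Q,\qquad Q^q=\sum_j\Big\|\sum_iv_{ij}x_i\Big\|_2^q .$$
Let $\nu_j^2=\sum_iv_{ij}^2$. The $j$-th summand has the law of $\nu_j^q\|x\|_2^q$, and $\mathbb E\big|d^{-q/2}\|x\|_2^q-1\big|\to0$. By Markov's inequality, w.h.p. $Q\le(1+o(1))\sqrt d\,\|\nu\|_q$. With $r'=r/(r-1)\in[q,2]$,
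$$\|\nu\|_q\le N^{1/r-1/p}\|\nu\|_{r'}\le N^{1/r-1/p}\Big(\sum_{i,j}|v_{ij}|^{r'}\Big)^{1/r'}\le N^{1/r-1/p}|S|^{1-1/r}.$$

The right side of (3) is therefore at least
$$\big(1-\epsilon-\kappa^{1/r}\epsilon^{1-1/r}\big)\,\mathbb EZ-3\delta-o(1).$$
The coefficient is positive exactly when $\kappa<K_{\rm obl}(\epsilon)$.

**Random positions.** Here $\epsilon<1/2$. Define
$$F(w)=((1+w)^p-1)^{r/p},\qquad\check F(w)=w\min_{v\ge w}F(v)/v,\qquad \check F(0)=0.$$
Then $\check F\le F$ and $K_{\rm rnd}(\epsilon)=\epsilon\check F((1-2\epsilon)/\epsilon)$.

We first check that $\check F$ is convex and strictly increasing. Direct differentiation shows that $F''(w)$ has the sign of $(r-1)(1+w)^p-(p-1)$. If $r=p$, then $F$ is convex and $\check F=F$. If $r=2$, then $F$ is first concave and then convex. The function $wF'(w)-F(w)$ starts at $0$, decreases, and then increases to infinity. It has one positive zero $w_p$, which lies in the convex range. So $\check F$ is the tangent to $F$ from the origin on $[0,w_p]$, and equals $F$ afterwards. This proves the claim.

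By the properties of $\oplus$,
$$Y_i\oplus a_i\le Y_i+\big[(\sigma\oplus a_i)-\sigma\big]+(\sigma-Y_i)_+ .$$
The last term has average at most $3\delta$, by (iv) and $Z\ge\sigma$. Write the bracket as $\sigma w_i$, so that $F(w_i)=(a_i/\sigma)^r$. If $\sigma=0$, all $a_i$ vanish and we take $w_i=0$. With $\epsilon_n=|S|/n$, Jensen's inequality for $\check F$ and (iii) give
$$\frac1n\sum_{i\in S}w_i\le\epsilon_n\check F^{-1}(\kappa/\epsilon_n)\longrightarrow\epsilon\check F^{-1}(\kappa/\epsilon)=1-2\epsilon-\eta_1 .$$
Here $\eta_1>0$ because $\kappa<K_{\rm rnd}(\epsilon)$. Using (ii), and (iv) on $S$ and on its complement, we obtain
$$\frac1n\sum_is_i\|Bx_i\|_p\le-(1-2\epsilon)\mathbb EZ+(1-2\epsilon-\eta_1)\sigma+C\delta+o(1)\le-\eta_1\mathbb EZ+C\delta+o(1).$$

**Adversarial outliers.** If $\epsilon>\epsilon_0$, then $\mathbb E[s|g|]>0$, so $a=0$ with large $c$ is feasible in (5c) and $K_{\rm adv}(\epsilon)=0$. Our assumptions thus force $\epsilon<\epsilon_0$, and $\mu\triangleq-\mathbb E[s|g|]>0$.

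*Step 1: passing to random variables.* Fix any $S$ with $|S|\le\epsilon n$. Let $I$ be a uniform index and put $a=a_I$. By (iv), we can couple $I$ with $g$ so that $\mathbb E|Y_I-Z|\le3\delta$. Enlarge $\{I\in S\}$ to an event $A$ of probability exactly $\epsilon$. By (ii),
$$\frac1n\sum_is_i\|Bx_i\|_p\le\mathbb E\big[1_A(Z\oplus a)-1_{A^c}Z\big]+C\delta. \tag{6}$$

*Step 2: moving the outliers to the tail.* The events $A\setminus T$ and $T\setminus A$ have equal probability. Since $\psi$ is nondecreasing, $Z\le\sigma\oplus\psi(\tau)$ on the first and $Z\ge\sigma\oplus\psi(\tau)$ on the second.

Define $\tilde a=a$ on $A\cap T$ and $\tilde a=0$ off $T$. On $T\setminus A$, let $\tilde a$ be an independent draw from the law of $a$ conditioned on $A\setminus T$. Then $\mathbb E\tilde a^r\le\kappa\sigma^r$. Replacing $(A,a)$ by $(T,\tilde a)$ does not decrease the positive term in (6), and does not increase the subtracted term.

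*Step 3: making $\psi$ linear.* Let $c=\psi(\tau)/\tau$. By (i), $\psi(|g|)\le c|g|$ on $T$ and $\psi(|g|)\ge c|g|$ off $T$. The expectation in (6) is therefore at most
$$\mathcal V(\sigma,c,\tilde a)\triangleq\mathbb E\big[s\,(\sigma\oplus c|g|\oplus\tilde a)\big].$$
Moreover,
$$\sqrt{2/\pi}\le\mathbb EZ\le\sigma+c\,\mathbb E\max(\tau,|g|)\le(1+\tau)(\sigma+c).$$
It remains to show that $\mathcal V\le-\eta_2(\sigma+c)$ for a constant $\eta_2=\eta_2(p,\kappa,\epsilon)>0$.

*Step 4: a uniform margin.* By homogeneity, assume $\sigma+c=1$. We have
$$\mathcal V\le-(1-\sigma)\mu+(1+\kappa^{1/r})\sigma,$$
which is at most $-\mu/2$ when $\sigma$ is below a constant $\sigma_0>0$.

Suppose $\sigma\ge\sigma_0$. Fix $\theta>0$ with $(\kappa^{1/r}+\theta)^r<K_{\rm adv}(\epsilon)$, and let $a'=\tilde a+\theta\sigma1_T$. By Minkowski's inequality, $\mathbb E(a'/\sigma)^r<K_{\rm adv}(\epsilon)$. So the pair $(c/\sigma,a'/\sigma)$ is infeasible in (5c), that is, $\mathcal V(\sigma,c,a')<0$. Since $\sigma\oplus c|g|\le1+|g|$, the properties of $\oplus$ give
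$$\mathcal V(\sigma,c,a')-\mathcal V(\sigma,c,\tilde a)\ge\mathbb E\Big[1_T\Big(\big((1+|g|)\oplus\theta\sigma_0\big)-(1+|g|)\Big)\Big].$$
The right side is a positive constant, which gives the margin. ∎

### C.2 Part (b)

**Oblivious outliers.** Let $o_i=e_{j(i)}$ on $S$, so that $v_i=e_{j(i)}$. Apply Proposition 2 with $c=0$ and $a_i=(\kappa/\epsilon)^{1/r}1_{i\in S}$. The directional derivative in (3) converges in probability to $1-\epsilon-\kappa^{1/r}\epsilon^{1-1/r}$. This is negative when $\kappa>K_{\rm obl}(\epsilon)$.

**Random positions.** Take $c=0$. If $\epsilon<1/2$, let $z$ attain the minimum in (5b), and put $\beta=(1-2\epsilon)/(z-1)\le\epsilon$. Independently for each $i\in S$, set $a_i=(z^p-1)^{1/p}$ with probability $\beta/\epsilon$. Set all other $a_i$ to zero. If $\epsilon\ge1/2$, set every $a_i$ to zero. In both cases,
$$\mathbb Ea_i^r=K_{\rm rnd}(\epsilon)<\kappa,\qquad\mathbb E[s_i(1\oplus a_i)]\ge0.$$
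Add a positive constant to the $a_i$ on $S$ so that $\mathbb Ea_i^r=\kappa$. The second inequality becomes strict. By Proposition 2, $\frac1n\sum_is_i\|Bx_i\|_p$ has a positive limit in probability. With $o_i=Bx_i$ on $S$, equality holds in (2), so $\Delta(B)<0$ w.h.p.

**Adversarial outliers.** Take a feasible pair $(c,a)$ in (5c) with $\mathbb Ea^r<\kappa$. Increase $a$ slightly on $T$ to make the constraint strict. Then truncate $a$ at a high level, and add a constant on $T$ so that $\mathbb Ea^r=\kappa$. The constraint remains strict. By dominated convergence, it stays strict when $\tau$ is replaced in the definition of $s$ by a slightly larger $\tau'$.

Let $S=\{i:|g_i|>\tau'\}$. Then $|S|/n$ converges in probability to a limit below $\epsilon$. Draw each $a_i$ independently from the law of $a$ given $g=g_i$, and conclude by Proposition 2 and (2) as before. ∎

## D Proof of Proposition 3

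Let $y=1\oplus c|g|$. Every feasible pair in (5c) satisfies
$$\mathbb E\big[1_T\big((y\oplus a)-y\big)\big]\ge-\mathbb E[sy]. \tag{7}$$

**(i)** The two-valued variable $a$ from Appendix C.2, placed on $T$ and combined with $c=0$, shows $K_{\rm adv}\le K_{\rm rnd}$. Taking $z=(1-\epsilon)/\epsilon$ in (5b) shows $K_{\rm rnd}\le K_{\rm obl}$.

For small $\epsilon$, let $\vartheta=\mathbb E[|g|1_T]/\mathbb E[|g|1_{T^c}]$, which tends to $0$. Use $y\le1+c|g|$ on $T$ and $y\ge1-\vartheta+\vartheta c|g|$ off $T$. The terms in $c$ cancel, and
$$-\mathbb E[sy]\ge(1-\vartheta)(1-\epsilon)-\epsilon=1-o(1).$$
The left side of (7) is at most $\mathbb E[a1_T]\le(\mathbb Ea^r)^{1/r}\epsilon^{1-1/r}$. Hence $K_{\rm adv}(\epsilon)\ge(1-o(1))\epsilon^{1-r}$.

**(ii)** This is the description of $\check F$ in Appendix C.1. For $r=2$ and $z=1+w$, the equation $wF'(w)=F(w)$ reads $2z^{p-1}(z-1)=z^p-1$. Hence $z_p=1+w_p$.

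**(iii)** Increasing $\epsilon$ increases $s$ pointwise, so $K_{\rm adv}$ is nonincreasing. Appendix C.1 shows that it vanishes above $\epsilon_0$.

Let $\epsilon=\epsilon_0$, so that $\mathbb E[s|g|]=0$. Both $-s$ and $y-c|g|$ are nonincreasing functions of $|g|$, and $y-c|g|\ge(1-c|g|)_+$. Chebyshev's association inequality gives
$$-\mathbb E[sy]\ge(1-2\epsilon_0)\,\mathbb E(1-c|g|)_+ .$$
On $T$ we have
$$(y\oplus a)-y\le\sqrt{y^2+a^2}-y\le\frac{a^2}{2\max(1,c\tau_0)}.$$
So (7) yields
$$\mathbb Ea^2\ge2(1-2\epsilon_0)\max(1,c\tau_0)\,\mathbb E(1-c|g|)_+ .$$
The function $\mathbb E(1-c|g|)_+$ decreases in $c$. On the other hand,
$$c\,\mathbb E(1-c|g|)_+=\sqrt{2/\pi}\int_0^1(1-t)e^{-t^2/(2c^2)}dt$$
increases in $c$. The bound is therefore smallest at $c=1/\tau_0$, where it equals
$$2(1-2\epsilon_0)\Big(1-\epsilon_0-\frac1{\tau_0\sqrt{2\pi}}\Big)>0.44 .$$
Finally, $\mathbb Ea^r\ge(\mathbb Ea^2)^{r/2}$. ∎

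## E Proofs of Lemmas 1–3

**Proof of Lemma 1.** The matrix $\Sigma=\sum_jt_j^p\hat b_j\hat b_j^\top$ has trace one. Let $H$ be spanned by its top $\min(k,d)$ eigenvectors. Then $h^\top\Sigma h\le1/k$ for unit $h\perp H$. Let $G(x)=\|Bx\|_p^p$ and $\bar G=\mathbb E[G\mid P_Hx]$.

For unit $h\perp H$, the Cauchy–Schwarz inequality gives
$$\langle\nabla G(x),h\rangle^2\le\frac{p^2}k\sum_jt_j^p|\langle\hat b_j,x\rangle|^{2p-2}.$$
The Gaussian Poincaré inequality, applied in $H^\perp$, then gives $\mathbb E(G-\bar G)^2\le p^2\,\mathbb E|g|^{2p-2}/k$. Since $|G^{1/p}-\bar G^{1/p}|\le|G-\bar G|^{1/p}$, a large $k=k(p,\delta)$ ensures $\mathbb E|G^{1/p}-\bar G^{1/p}|\le\delta$. By Jensen's inequality,
$$\sqrt{2/\pi}=\big\|(\mathbb E|\langle b_j,x\rangle|)_j\big\|_p\le\mathbb EG^{1/p}\le\mathbb E\bar G^{1/p}\le m_p .$$

It remains to show that $\bar G^{1/p}$ has the law of $\sigma\oplus\psi(|g|)$ with $\psi$ as in (i). With $\sigma_j=\|P_{H^\perp}b_j\|_2$, we have $\bar G=\sigma^p+\Phi(x)$, where
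$$\Phi(x)=\sum_j\phi_j(\langle P_Hb_j,x\rangle),\qquad\phi_j(t)=\mathbb E|t+\sigma_jg|^p-\sigma_j^pm_p^p .$$
Each $\phi_j$ is even, convex, and zero at the origin. Gaussian integration by parts gives
$$t\phi_j'(t)=p\,\mathbb E|t+\sigma_jg|^p-p(p-1)\sigma_j^2\,\mathbb E|t+\sigma_jg|^{p-2}\le p\,\phi_j(t).$$
The inequality holds because $|t+\sigma_jg|$ stochastically dominates $|\sigma_jg|$, and $(p-1)\mathbb E|g|^{p-2}=m_p^p$. Thus $\Phi$ is nonnegative, even and convex, and $\Phi(\lambda x)\le\lambda^p\Phi(x)$ for $\lambda\ge1$.

For $t>0$, let $\psi(t)^p$ be the smallest $v$ with $\mathbb P(\Phi(x)\le v)\ge\mathbb P(|g|\le t)$. Then $\psi$ is nondecreasing, and $\psi(|g|)^p$ has the law of $\Phi(x)$.

The S-inequality [14] states that, for a closed symmetric convex set $A$,
$$\mathbb P(x\in A)\ge\mathbb P(|g|\le t)\quad\Longrightarrow\quad\mathbb P(x\in\lambda A)\ge\mathbb P(|g|\le\lambda t)\ \text{ for all }\lambda\ge1 .$$
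Apply it to $A=\{\Phi\le\psi(t)^p\}$. Since $\lambda A\subseteq\{\Phi\le\lambda^p\psi(t)^p\}$, we obtain $\psi(\lambda t)\le\lambda\psi(t)$. ∎

**Proof of Lemma 2.** Consider the compact convex set
$$D=\{f^0+f^1:\|f^0\|_\infty\le M_0,\ \|f^1\|_p\le\delta n^{1/p}\},$$
with support function $h_D$. By Markov's inequality, a standard Gaussian vector $\gamma\in\mathbb R^n$ lies in $D$ with probability at least $1/2$. Gaussian isoperimetry [15] then gives $\mathbb E\operatorname{dist}(\gamma,D)\le1$, where the distance is Euclidean. We must bound
$$\Lambda=\max_{\|u\|_2=1}\operatorname{dist}(Xu,D)=\max_{\|u\|_2=1,\ \|w\|_2\le1}\big[\langle w,Xu\rangle-h_D(w)\big].$$

We use the Sudakov–Fernique inequality in the form of [16]: of two Gaussian processes with the same mean function, the one with larger increment variances has the larger expected supremum. Compare the process above with $\langle\gamma',u\rangle+\langle\gamma,w\rangle-h_D(w)$, where $\gamma'\sim\mathcal N(0,I_d)$ is independent of $\gamma$. The increment variance of the second process exceeds that of the first by
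$$2(1-\langle u,u'\rangle)(1-\langle w,w'\rangle)\ge0.$$
Hence $\mathbb E\Lambda\le\sqrt d+1$. Since $\Lambda$ is a 1-Lipschitz function of $X$, its variance is at most $1$. As $d\to\infty$, Chebyshev's inequality gives $\Lambda\le(1+\delta)\sqrt d$ w.h.p. ∎

**Proof of Lemma 3.** We use the contraction principle [15]: composing a function class with an $\ell$-Lipschitz map that fixes $0$ multiplies the expected supremum of its absolute Rademacher sums by at most $2\ell$.

The function $Y_B^p$ is a convex combination of functions $x\mapsto\min(|\langle u,x\rangle|,M)^p$ with $\|u\|_2=1$. Taking convex combinations does not increase the supremum of absolute Rademacher sums. So for Lipschitz $\phi$ on $[0,M^p]$, symmetrization and two contractions give
$$\mathbb E\sup_B\Big|\frac1n\sum_i\phi\big(Y_B(x_i)^p\big)-\mathbb E\,\phi\big(Y_B(x)^p\big)\Big|\le8\,\mathrm{Lip}(\phi)\,pM^{p-1}\sqrt{d/n}\longrightarrow0 .$$

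The maps $t\mapsto f(t^{1/p})$, with $f$ 1-Lipschitz on $[0,M]$ and $f(0)=0$, form a compact subset of $C[0,M^p]$. For any prescribed accuracy, they are therefore uniformly approximated by finitely many Lipschitz functions $\phi$. The Kantorovich–Rubinstein formula for $W_1$ completes the proof. ∎
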